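\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{bm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=red]{hyperref}
\usepackage{indentfirst}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aTW}{a^{\mathrm{TW}}}
\newcommand{\bTW}{b^{\mathrm{TW}}}
\allowdisplaybreaks[2]

\title{A Short Proof of the Tracy-Widom Limit\\ in the Goodness-of-fit Test on the Number of Biclusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of biclusters in a relational data matrix can be tested by standardizing each estimated group of entries and computing the largest singular value of the result. Watanabe and Suzuki showed that this statistic has a Tracy-Widom limit under the null hypothesis. Their proof transfers the known limit for the true noise matrix to the estimated one by means of two further deep results, isotropic delocalization of eigenvectors and rigidity of eigenvalues. In this study, we give a short proof that needs neither. The errors in the estimated means and in the estimated variances are both controlled by one norm bound, which we prove in about a page from the Sherman-Morrison formula and a moment inequality for quadratic forms. The proof works under weaker conditions on the number and sizes of the biclusters. We also give a short proof of the divergence of the statistic under the alternative hypothesis.
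\end{abstract}

\section{Introduction}

A relational data matrix $A \in \mathbb{R}^{n \times p}$ records the interactions between two sets of objects, and a \textit{bicluster} is a submatrix on which these interactions are homogeneous. To test a hypothetical number of biclusters, Watanabe and Suzuki \cite{WS} estimate the bicluster structure, standardize every group by its sample mean and standard deviation, and examine the operator norm of the resulting matrix $\hat{Z}$. Their main theorem \cite[Theorem 3.1]{WS} states that $\|\hat{Z}\|^2$, suitably centered and scaled, has a Tracy-Widom limit in the null case.

For the true noise matrix $Z$, whose entries are independent, this limit is a theorem of Pillai and Yin \cite{PY}. The problem is to pass from $Z$ to $\hat{Z}$. If $n$ and $p$ are of order $m$, then $\|Z\|$ fluctuates on the scale $m^{-1/6}$, whereas subtracting the sample means changes $Z$ by a matrix whose norm is at least of order one. The triangle inequality is therefore not enough. Two lines of earlier work are relevant to this problem.

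\paragraph{Proofs based on local laws.} The proof in \cite{WS} extends that for latent block models in \cite{WSlbm}; related arguments for stochastic block models appear in \cite{BS,Lei}. It expands the top eigenvector of $\hat{Z}^{\top} \hat{Z}$ in the eigenbasis of $Z^{\top} Z$ and splits the expansion at a tuned distance from the spectral edge. The terms near the edge are counted by eigenvalue rigidity \cite{PY}, and each of them is bounded by isotropic delocalization \cite{BKYY}. The other standard treatment of a low-rank perturbation deduces the ``sticking'' of eigenvalues directly from the isotropic local law \cite{BEKYY,BKYY}. In either approach, the main work is done by that law, which is a substantial theorem in addition to the Tracy-Widom limit for $Z$.

\paragraph{Norm bounds based on rank-one updates.} The barrier method of Batson, Spielman, and Srivastava \cite{BSS} bounds a sum of rank-one matrices by following the trace of its resolvent at a moving real point. Srivastava and Vershynin \cite{SV} adapted it to random matrices by making the moves random. Chafa\"{\i} and Tikhomirov \cite{CT} reached the sharp asymptotic edge $(\sqrt{n} + \sqrt{p})^2$ by inserting extra moves that keep the point away from the spectrum, and the recent preprint \cite{Tail} uses the method to obtain sharp sub-Gaussian tail bounds. Allen-Zhu, Liao, and Orecchia \cite{ALO} interpreted the barrier as a regularized maximum eigenvalue.

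\medskip

In this study, we show that the second, elementary method can replace the first. Let $U$ be the projection onto the span of the row indicators of the blocks. We start the barrier argument from $nU$ instead of the zero matrix, and find that $\|ZZ^{\top} + nU\|$ exceeds $\|Z\|^2$ by only $O_p(m^{2/3})$. This is a rough quantitative form of the familiar fact that a subcritical spike creates no outlier \cite{BBP,BN}. It forces $\|U\bm{u}\|$ to be small for \textit{every} unit vector $\bm{u}$ that nearly maximizes $\|Z^{\top} \bm{u}\|$. The top singular vectors before and after the subtraction of the sample means are both near-maximizers, so no eigenvector expansion or eigenvalue counting is needed. The same bound with $U = 0$ takes care of the sample variances.

Sect.~\ref{sec:method} fixes the model and the assumptions. Sect.~\ref{sec:statistic} proves the null and alternative theorems of \cite{WS}, and Appendix \ref{sec:barrier} proves the norm bound. We compare the results with the earlier ones in Sect.~\ref{sec:discussion} and close in Sect.~\ref{sec:conclusion}. Since the test itself is unchanged, we refer to \cite{WS} for experiments.


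\section{Problem setting and statistical model}
\label{sec:method}

We use the model of \cite{WS}. The index set of $A \in \mathbb{R}^{n \times p}$ is partitioned into deterministic \textit{groups}: $K$ biclusters $\mathcal{I}_k = I_k \times J_k$, $k = 1, \dots, K$, and a nonempty background $\mathcal{I}_0$. The entries are
\begin{align}
\label{eq:model}
A_{ij} = b_k + s_k Z_{ij}, \qquad (i, j) \in \mathcal{I}_k, \quad k = 0, 1, \dots, K,
\end{align}
where $s_k > 0$ and the $Z_{ij}$ are independent with mean zero and variance one. For a hypothetical number of biclusters $K_0$, the null case $K = K_0$ is called \textit{realizable}, and the alternative case $K > K_0$ is called \textit{unrealizable}. A localization algorithm computes from $A$ a partition $\hat{\mathcal{I}}_0, \hat{\mathcal{I}}_1, \dots, \hat{\mathcal{I}}_{K_0}$ of the same form, that is, $K_0$ disjoint submatrices and their complement $\hat{\mathcal{I}}_0$.

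\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_{\mathrm{F}}$ for the Frobenius norm. A scalar in a matrix expression stands for that multiple of the identity. We write $X = O_p(f)$ if $X/f$ is bounded in probability, and $X = o_p(f)$ if $X/f \to 0$ in probability. We write $X = \Omega_p(f)$ if for every $\epsilon > 0$ there is $c > 0$ such that $\Pr(X \geq cf) \geq 1 - \epsilon$ for all large $m$. The constant $C$ may change from line to line.

\paragraph{Assumptions.}
Each of the following conditions is part of, or follows from, the assumptions of \cite{WS}.
\begin{enumerate}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\item \label{as:tail} For a constant $\vartheta > 0$, we have $\Pr(|Z_{ij}| > x) \leq \vartheta^{-1} \exp(-x^{\vartheta})$ for all $x > 1$. In particular, the eighth moments of the $Z_{ij}$ are uniformly bounded.
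\item \label{as:np} The ratios $n/m$ and $p/m$ tend to positive constants as $m \to \infty$.
\item \label{as:size} The background is a disjoint union of $H$ submatrices $I_k \times J_k$, $k = K+1, \dots, K+H$. Put
\begin{align*}
L \equiv K + H, \quad n_{\min} \equiv \min_{1 \leq k \leq L} |I_k|, \quad p_{\min} \equiv \min_{1 \leq k \leq L} |J_k|, \quad d \equiv \min\{n_{\min}, p_{\min}\}.
\end{align*}
\begin{itemize}
\item In the \textbf{realizable} case,
\begin{align}
\label{eq:size_null}
L = o\left( d^{1/2} m^{-1/6} \right).
\end{align}
The conditions in \cite{WS} are $L = O(m^{1/42 - \epsilon_1})$ for some $\epsilon_1 > 0$ and $d = \Omega(m^{8/21})$. They imply (\ref{eq:size_null}), because $\frac{4}{21} - \frac{1}{6} = \frac{1}{42}$.
\item In the \textbf{unrealizable} case, as in \cite{WS},
\begin{align}
\label{eq:size_alt}
\ell \equiv \frac{\sqrt{n_{\min} p_{\min}}}{L} = \Omega\left( m^{3/4 + \epsilon_2} \right) \quad \text{for some } \epsilon_2 > 0.
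\end{align}
\end{itemize}
\item \label{as:cons} In the \textbf{realizable} case, the estimated partition equals the true one, up to labels, with probability tending to one.
\item \label{as:sep} In the \textbf{unrealizable} case, $\max_k s_k = O(1)$, $\max_k |b_k| = O(K)$, and $\min_{k \neq k'} |b_k - b_{k'}| \geq C^{\bm{b}}$ for a constant $C^{\bm{b}} > 0$. Here $k$ and $k'$ range over $0, 1, \dots, K$.
\end{enumerate}


\section{The test statistic and its asymptotic behavior}
\label{sec:statistic}

For a nonempty estimated group $\hat{\mathcal{I}}_h$, let
\begin{align*}
\hat{b}_h = \frac{1}{|\hat{\mathcal{I}}_h|} \sum_{(i, j) \in \hat{\mathcal{I}}_h} A_{ij}, \qquad
\hat{s}_h^2 = \frac{1}{|\hat{\mathcal{I}}_h|} \sum_{(i, j) \in \hat{\mathcal{I}}_h} (A_{ij} - \hat{b}_h)^2.
\end{align*}
On this group, set $\hat{Z}_{ij} = (A_{ij} - \hat{b}_h)/\hat{s}_h$, with $\hat{Z}_{ij} = 0$ if $\hat{s}_h = 0$. The test of \cite{WS} rejects $K = K_0$ for large values of
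\begin{align}
\label{eq:T}
T = \frac{\|\hat{Z}\|^2 - \aTW}{\bTW}, \qquad
\aTW = (\sqrt{n} + \sqrt{p})^2, \qquad
\bTW = (\sqrt{n} + \sqrt{p}) \left( \frac{1}{\sqrt{n}} + \frac{1}{\sqrt{p}} \right)^{1/3}.
\end{align}
The orders of $\aTW$ and $\bTW$ are $m$ and $m^{1/3}$. Like \cite{WS}, we start from \cite[Corollary 1.2]{PY}: a real matrix $Z$ with independent entries of mean zero and variance one satisfies, under \ref{as:tail} and \ref{as:np},
\begin{align}
\label{eq:PY}
T^* \equiv \frac{\|Z\|^2 - \aTW}{\bTW} \rightsquigarrow TW_1,
\end{align}
where $\rightsquigarrow$ denotes convergence in law and $TW_1$ is the Tracy-Widom distribution with index $1$.

\begin{theorem}[Realizable case]
\label{th:realizable}
Let $K = K_0$ and assume \ref{as:tail}--\ref{as:cons}. Then
\begin{align}
\label{eq:rate}
T - T^* = O_p\left( L d^{-1/2} m^{1/6} + L^{1/2} m^{-1/6} \right) = o_p(1).
\end{align}
In particular, $T \rightsquigarrow TW_1$ as $m \to \infty$.
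\end{theorem}
\begin{proof}
We use two lemmas. The first says that adding a large multiple of a fixed low-rank projection hardly raises the top of the spectrum. The second, which is deterministic, turns this into a perturbation bound.

\begin{lemma}
\label{lm:barrier}
Let $X$ be a real $n \times p$ matrix with independent entries of mean zero and variance one, where $n$ and $p$ are any positive integers. Suppose that $n/p$, $p/n$, and all $\E[X_{ij}^8]$ are at most $\gamma$. Let $U$ be a deterministic orthogonal projection in $\mathbb{R}^n$ of rank $r \geq 0$. Then, for $0 < t \leq n$,
\begin{align}
\Pr\left[ \|XX^{\top} + nU\| > (\sqrt{n} + \sqrt{p})^2 + t \right] \leq \frac{C (r + n^{2/3})}{t},
\end{align}
where $C$ depends only on $\gamma$.
\end{lemma}
\begin{proof}
See Appendix \ref{sec:barrier}.
\end{proof}

\begin{lemma}
\label{lm:perturb}
Let $Z, Q \in \mathbb{R}^{n \times p}$, and let $U$ and $V$ be orthogonal projections with $Q = UQV$. Put
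$\Delta \equiv \max\{ \|ZZ^{\top} + nU\|, \|Z^{\top} Z + pV\| \} - \|Z\|^2 \geq 0$. Then
\begin{align}
\label{eq:perturb}
\bigl| \|Z - Q\| - \|Z\| \bigr| \leq \frac{\|Q\| \left( \Delta + 4 \|Z\| \|Q\| \right)}{\sqrt{np}}.
\end{align}
\end{lemma}
\begin{proof}
Let $(\bm{u}, \bm{v})$ be a pair of unit vectors that maximizes either $\bm{u}^{\top} Z \bm{v}$ or $\bm{u}^{\top} (Z - Q) \bm{v}$. In both cases, $\|Z^{\top} \bm{u}\| \geq \bm{u}^{\top} Z \bm{v} \geq \|Z\| - 2\|Q\|$. Evaluating the quadratic form of $ZZ^{\top} + nU$ at $\bm{u}$ gives
\begin{align*}
n \|U\bm{u}\|^2 \leq \Delta + \|Z\|^2 - \|Z^{\top} \bm{u}\|^2 \leq \Delta + 4 \|Z\| \|Q\|.
\end{align*}
The same bound holds for $p \|V\bm{v}\|^2$. Hence $|\bm{u}^{\top} Q \bm{v}| \leq \|Q\| \|U\bm{u}\| \|V\bm{v}\|$ is at most the right side of (\ref{eq:perturb}). Finally, $\|Z - Q\| \geq \|Z\| - |\bm{u}^{\top} Q \bm{v}|$ for the first choice of the pair, and $\|Z - Q\| \leq \|Z\| + |\bm{u}^{\top} Q \bm{v}|$ for the second.
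\end{proof}

We now prove the theorem. Since $d = O(m)$, condition (\ref{eq:size_null}) gives
\begin{align}
\label{eq:L_small}
L = o(d^{1/3}), \qquad L = o(m^{1/3}).
\end{align}

\textbf{Decomposition of the error.} As in \cite{WS}, we separate the effects of the means and the variances. For $k = 1, \dots, L$, put $N_k \equiv |I_k| |J_k|$. Let $\eta_k$ and $\rho_k$ be the sample mean and standard deviation of the $Z_{ij}$ over the \textbf{true} group that contains $I_k \times J_k$. This group has at least $N_k$ entries, and $\rho_k^2 - 1 + \eta_k^2$ is the average over it of the independent centered variables $Z_{ij}^2 - 1$, whose variances are bounded. Thus $\E[\eta_k^2] \leq N_k^{-1}$ and $\E|\rho_k - 1| \leq \E|\rho_k^2 - 1| \leq C N_k^{-1/2}$. By Markov's inequality,
\begin{align}
\label{eq:moments}
\sum_{k=1}^{L} N_k \eta_k^2 = O_p(L), \qquad \sum_{k=1}^{L} \sqrt{N_k}\, |\rho_k - 1| = O_p(L).
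\end{align}
In particular, $\max_k |\rho_k - 1| = O_p(L/d) = o_p(1)$. So, outside an event of vanishing probability, which we may disregard, all $\rho_k \geq 1/2$ and the estimated partition is correct. Then $\hat{Z}_{ij} = (Z_{ij} - \eta_k)/\rho_k$ on $I_k \times J_k$, that is,
\begin{align}
\label{eq:decomp}
\hat{Z} = Z - Q + D, \qquad Q_{ij} \equiv \frac{\eta_k}{\rho_k}, \quad D_{ij} \equiv \left( \frac{1}{\rho_k} - 1 \right) Z_{ij} \quad \text{for } (i, j) \in I_k \times J_k.
\end{align}

\textbf{The variances.} Let $Z^{(k)}$ be the submatrix of $Z$ on $I_k \times J_k$, and let $q_k \equiv \max\{|I_k|, |J_k|\}$, so that $d \leq q_k \leq N_k/d$. Complete $Z^{(k)}$ to a $q_k \times q_k$ matrix with independent random signs, which cannot decrease its norm. Lemma \ref{lm:barrier} with $U = 0$ and $t = q_k$ gives $\Pr(\|Z^{(k)}\|^2 > 5 q_k) \leq C d^{-1/3}$. By (\ref{eq:L_small}) and a union bound, with probability tending to one none of these $L$ events occurs. Then, by (\ref{eq:moments}),
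\begin{align}
\label{eq:D}
\|D\| \leq \sum_{k=1}^{L} 2 |\rho_k - 1| \sqrt{5 N_k / d} = O_p\left( L d^{-1/2} \right).
\end{align}

\textbf{The means.} Let $U$ and $V$ be the orthogonal projections onto the spans of the indicator vectors of $I_1, \dots, I_L$ and of $J_1, \dots, J_L$, respectively. They are deterministic, have rank at most $L$, and satisfy $Q = UQV$. Apply Lemma \ref{lm:barrier} to $(Z, U)$ and $(Z^{\top}, V)$, with $t$ a large multiple of $m^{2/3}$. Since $\|Z\|^2 = \aTW + O_p(m^{1/3})$ by (\ref{eq:PY}), we get $\Delta = O_p(m^{2/3})$. Moreover, $\|Q\| \leq \|Q\|_{\mathrm{F}} = O_p(L^{1/2})$ by (\ref{eq:moments}), so that $\|Z\| \|Q\| = O_p(m^{2/3})$ by (\ref{eq:L_small}). Lemma \ref{lm:perturb} now yields
\begin{align}
\label{eq:Q}
\|Z - Q\| - \|Z\| = O_p\left( L^{1/2} m^{-1/3} \right).
\end{align}

By (\ref{eq:decomp}), (\ref{eq:D}), and (\ref{eq:Q}), we have $\|\hat{Z}\| - \|Z\| = O_p(L d^{-1/2} + L^{1/2} m^{-1/3})$. Multiplying by $(\|\hat{Z}\| + \|Z\|)/\bTW = O_p(m^{1/6})$ gives the bound in (\ref{eq:rate}), which tends to zero by (\ref{eq:size_null}) and (\ref{eq:L_small}). The limit law follows from (\ref{eq:PY}) and Slutsky's theorem.
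\end{proof}

\begin{theorem}[Unrealizable case]
\label{th:unrealizable}
Let $K > K_0$ and assume \ref{as:tail}--\ref{as:size} and \ref{as:sep}. Then, for any localization algorithm,
\begin{align}
T = O_p\left( m^{5/3} \right) \qquad \text{and} \qquad T = \Omega_p\left( \ell^4 m^{-7/3} \right).
\end{align}
In particular, $T = \Omega_p(m^{2/3})$.
\end{theorem}
\begin{proof}
The upper bound and the pigeonhole step follow \cite{WS}. The former is immediate from $\|\hat{Z}\|^2 \leq \|\hat{Z}\|_{\mathrm{F}}^2 \leq np$.

For the lower bound, the submatrices $I_k \times J_k$, $k = 1, \dots, K+1$, lie in distinct true groups. Each shares at least $n_{\min} p_{\min}/(K_0 + 1) \geq L \ell^2$ entries with some estimated group. Since $K > K_0$, two of them do so with the same group $\hat{\mathcal{I}}_h$. By \ref{as:sep}, one of these two has a mean $b$ with $|b - \hat{b}_h| \geq C^{\bm{b}}/2$. Let $s$ be its standard deviation, and let $S$ be its intersection with $\hat{\mathcal{I}}_h$, so that $|S| \geq L \ell^2$.

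The set $S$ is a submatrix from which at most $K_0$ disjoint submatrices have been removed. Its indicator matrix therefore has rank at most $K_0 + 1 \leq L$, and the singular values of this matrix sum to at most $\sqrt{L |S|} \leq |S|/\ell$. Consequently, for every matrix $X$,
\begin{align*}
\biggl| \frac{1}{|S|} \sum_{(i, j) \in S} X_{ij} \biggr| \leq \frac{\|X\|}{\ell}.
\end{align*}
This inequality is deterministic, so it does not matter that $S$ depends on the data. Averaging the identity $b - \hat{b}_h = \hat{s}_h \hat{Z}_{ij} - s Z_{ij}$ over $S$, we obtain
\begin{align}
\label{eq:alt}
\hat{s}_h \|\hat{Z}\| \geq \frac{C^{\bm{b}} \ell}{2} - s \|Z\| = \Omega_p(\ell),
\end{align}
because $\|Z\| = O_p(m^{1/2}) = o_p(\ell)$. On the other hand, $\hat{s}_h$ is at most the root mean square of $A$ over $\hat{\mathcal{I}}_h$, and $|\hat{\mathcal{I}}_h| \geq \ell^2$. Since $\E\|Z\|_{\mathrm{F}}^2 = np$ and $K \leq L \leq \sqrt{np}/\ell$,
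\begin{align*}
\hat{s}_h \leq \max_k |b_k| + \frac{\|Z\|_{\mathrm{F}}}{\ell} \max_k s_k = O_p(m/\ell).
\end{align*}
With (\ref{eq:alt}), this gives $\|\hat{Z}\|^2 = \Omega_p(\ell^4/m^2)$. By (\ref{eq:size_alt}), $\ell^4/m^2 = \Omega(m^{1 + 4\epsilon_2})$ dominates $\aTW$, and division by $\bTW$ proves the claim.
\end{proof}


\section{Discussion}
\label{sec:discussion}

The proofs quote two results: the limit (\ref{eq:PY}) for a matrix with independent entries, and the classical moment inequality (\ref{eq:whittle}) below. The former is the source of the Tracy-Widom law, as it is in \cite{WS}, and we do not simplify its proof. The comparison (\ref{eq:rate}) of $T$ with $T^*$, however, needs only the rough consequence $\|Z\|^2 = \aTW + O_p(m^{2/3})$, together with bounded eighth moments.

Theorem \ref{th:realizable} also gives somewhat more than the original statement. For a regular grid of $L$ equal blocks with sides of order $m/\sqrt{L}$, condition (\ref{eq:size_null}) allows $L = o(m^{4/15})$, in place of $L = O(m^{1/42 - \epsilon_1})$. When $L$ is bounded and $d$ is of order $m$, the error in (\ref{eq:rate}) is $O_p(m^{-1/6})$, compared with $O_p(m^{-1/21 + \epsilon})$ in \cite{WSlbm}. We do not claim that these exponents are optimal. Consistency of the localization algorithm remains an assumption, as in \cite{WS}.


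\section{Conclusion}
\label{sec:conclusion}

We have reproved the null and alternative theorems for the Watanabe-Suzuki test on the number of biclusters. In the null case, an elementary bound on $\|ZZ^{\top} + nU\|$ replaces isotropic delocalization, eigenvalue rigidity, and the eigenvector expansion that connected them. In the alternative case, it suffices to average the residuals over one set whose indicator matrix has low rank.


\begin{appendices}

\section{Proof of Lemma \ref{lm:barrier}}
\label{sec:barrier}

We add the columns of $X$ one at a time, following the barrier method of \cite{BSS,SV}. The potential (\ref{eq:F}) below combines the trace constraint of \cite{SV} with a penalty of the type used in \cite{ALO}; the penalty does the job of the regularity shifts in \cite{CT}. We need Whittle's inequality \cite{Whittle} (see also \cite[Lemma B.26]{BaiS}): if $\bm{z}$ has independent coordinates with mean zero, variance one, and eighth moments at most $\gamma$, then every deterministic real symmetric matrix $B$ satisfies
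\begin{align}
\label{eq:whittle}
\E\left[ (\bm{z}^{\top} B \bm{z} - \tr B)^4 \right] \leq C \|B\|_{\mathrm{F}}^4.
\end{align}
In this appendix, $C$ depends only on $\gamma$.

\begin{proof}
Put $\kappa \equiv n^{-1/3}$ and $\phi \equiv \sqrt{n}/(\sqrt{n} + \sqrt{p})$. Then $1/\phi$ and $1/(1 - \phi)$ are at most $C$, and
\begin{align}
\label{eq:phi}
\frac{n}{\phi} + \frac{p}{1 - \phi} = (\sqrt{n} + \sqrt{p})^2.
\end{align}

\textbf{The potential.} For a positive semidefinite $n \times n$ matrix $M$, call $x$ \textit{admissible} if $x > \|M\|$ and $\tr (x - M)^{-1} \leq \phi$. Define
\begin{align}
\label{eq:F}
F(M) \equiv \min_{x\ \mathrm{admissible}} \left\{ x + \kappa^{-2} \tr (x - M)^{-1} \right\} \geq \|M\|.
\end{align}
The admissible points form a closed half-line, on which the objective is strictly convex and tends to infinity. Let $x$ be the unique minimizer, and put $G = G(M) \equiv (x - M)^{-1}$. The derivative of the objective at $x$ is $1 - \kappa^{-2} \tr G^2$, and it is nonnegative. Hence
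\begin{align}
\label{eq:G}
\tr G \leq \phi, \qquad \|G\| \leq \|G\|_{\mathrm{F}} \leq \kappa.
\end{align}

The point $x_0 \equiv (n + r\sqrt{n/p})/\phi$ is admissible for $nU$. Indeed, $x_0 \geq n/\phi = n + \sqrt{np}$, and so
\begin{align*}
\tr (x_0 - nU)^{-1} = \frac{n - r}{x_0} + \frac{r}{x_0 - n} = \frac{1}{x_0} \left( n + \frac{rn}{x_0 - n} \right) \leq \phi.
\end{align*}
Therefore
\begin{align}
\label{eq:start}
F(nU) \leq \frac{n}{\phi} + Cr + n^{2/3}.
\end{align}

\textbf{One update.} With $M$, $x$, and $G$ as above and $\bm{z} \in \mathbb{R}^n$, put
\begin{align*}
\alpha \equiv \frac{\bm{z}^{\top} G^2 \bm{z}}{\tr G^2}, \qquad \beta \equiv \bm{z}^{\top} G \bm{z} + \kappa \alpha.
\end{align*}
We claim that
\begin{align}
\label{eq:update}
F(M + \bm{z}\bm{z}^{\top}) \leq F(M) + \frac{\alpha}{1 - \beta} \qquad \text{if } \beta < 1.
\end{align}
Let $\delta \equiv \alpha/(1 - \beta)$, so that $\delta/(1 + \kappa\delta) = \alpha/(1 - \bm{z}^{\top} G \bm{z})$. The matrix $R \equiv (x + \delta - M)^{-1}$ is obtained from $G$ by replacing each eigenvalue $g \in (0, \kappa]$ with $g/(1 + \delta g) = g - \delta g^2/(1 + \delta g)$. In particular, $\bm{z}^{\top} R^2 \bm{z} \leq \bm{z}^{\top} G^2 \bm{z}$ and $\bm{z}^{\top} R \bm{z} \leq \bm{z}^{\top} G \bm{z} < 1$. The last inequality shows that $x + \delta - M - \bm{z}\bm{z}^{\top}$ is positive definite, and the Sherman-Morrison formula gives
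\begin{align*}
\tr (x + \delta - M - \bm{z}\bm{z}^{\top})^{-1}
= \tr R + \frac{\bm{z}^{\top} R^2 \bm{z}}{1 - \bm{z}^{\top} R \bm{z}}
\leq \tr G - \frac{\delta \tr G^2}{1 + \kappa\delta} + \frac{\alpha \tr G^2}{1 - \bm{z}^{\top} G \bm{z}}
= \tr G.
\end{align*}
Thus $x + \delta$ is admissible for $M + \bm{z}\bm{z}^{\top}$, and inserting it in (\ref{eq:F}) proves (\ref{eq:update}).

\textbf{Summing the updates.} Let $\bm{z}_1, \dots, \bm{z}_p$ be the columns of $X$, and put $M_0 \equiv nU$ and $M_j \equiv M_{j-1} + \bm{z}_j \bm{z}_j^{\top}$. Let $G_j$, $\alpha_j$, and $\beta_j$ be the above quantities for $M = M_{j-1}$ and $\bm{z} = \bm{z}_j$. By (\ref{eq:G}),
\begin{align*}
\beta_j \leq \phi + \xi_j, \qquad \xi_j \equiv |\bm{z}_j^{\top} G_j \bm{z}_j - \tr G_j| + \kappa \alpha_j.
\end{align*}
The matrix $G_j$ is a function of $\bm{z}_1, \dots, \bm{z}_{j-1}$. Conditioning on these columns and using (\ref{eq:whittle}), (\ref{eq:G}), and $\|G_j^2\|_{\mathrm{F}} \leq \tr G_j^2$, we find
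\begin{align}
\label{eq:alpha_xi}
\E[\alpha_j \mid \bm{z}_1, \dots, \bm{z}_{j-1}] = 1, \qquad \E[\alpha_j^4] \leq C, \qquad \E[\xi_j^4] \leq C\kappa^4.
\end{align}
By Markov's inequality and a union bound, the event that $\xi_j \leq (1 - \phi)/2$ for all $j$ fails with probability at most $Cp\kappa^4 \leq Cn^{-1/3} \leq Cn^{2/3}/t$. On this event, $\beta_j < 1$ and $(1 - \beta_j)^{-1} \leq (1 - \phi)^{-1} + C\xi_j$ for every $j$. Summing (\ref{eq:update}) and using (\ref{eq:start}) and (\ref{eq:phi}), we then have
\begin{align*}
\|XX^{\top} + nU\| \leq F(M_p) \leq (\sqrt{n} + \sqrt{p})^2 + CW,
\end{align*}
where
\begin{align*}
W \equiv r + n^{2/3} + \biggl| \sum_{j=1}^p (\alpha_j - 1) \biggr| + \sum_{j=1}^p \alpha_j \xi_j.
\end{align*}
By (\ref{eq:alpha_xi}), the variables $\alpha_j - 1$ are centered and uncorrelated with bounded variances, and $\E[\alpha_j \xi_j] \leq C\kappa$ by the Cauchy-Schwarz inequality. Hence $\E[W] \leq r + n^{2/3} + C\sqrt{p} + Cp\kappa \leq C(r + n^{2/3})$. Markov's inequality applied to $W$ completes the proof.
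\end{proof}

\end{appendices}


\end{document}
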